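# How Far Alternating Trees Take Santa Claus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local search of Asadpour, Feige and Saberi for the restricted Santa Claus problem. Given a target $\lambda$, the search grows alternating trees in order to give every player value at least $\lambda$, and it is free to choose the next edge of the tree. We determine its exact guarantee under both the worst and the best choices. Under the worst choices the ratio is $\frac{5}{19}$. No run gets stuck if $\lambda$ is at most $\frac5{19}$ of the value of the configuration LP, and for every larger ratio some run gets stuck, even when the ratio is measured against the integral optimum. Under the best choices, starting from an arbitrary partial allocation, the ratio against the integral optimum is $\frac{10}{27}$. Our example for this bound also shows that the connectivity criterion behind the strongest current estimates of the integrality gap, applied to the full allocation graph, cannot prove a ratio above $\frac{10}{27}$. Finally, we show that the search can take $2^n-1$ steps with $n$ players. From a suitable partial allocation it takes $2^{\Omega(n)}$ steps even if it always picks an edge with the fewest blockers, however ties are broken.

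## 1 Introduction

In max-min fair allocation, $m$ indivisible items are divided among $n$ players, and a division is judged by the value that the poorest player receives. We consider the *restricted assignment* case, also called the *Santa Claus problem*. Item $j$ is worth $v_j$ to the players who like it and nothing to the others, and values are additive. We write OPT for the optimal value. Approximating OPT within a ratio better than $\frac12$ is NP-hard [6].

Much of the work on this problem concerns the *configuration LP* of Bansal and Sviridenko [5], whose value we denote by optLP. Feige [12] proved that its integrality gap is a constant. Asadpour, Feige and Saberi [3] obtained the explicit ratio $\frac15$, later improved to $\frac14$ [4], by a local search modelled on Haxell's alternating trees [13]. They bounded its number of steps by $2^n$ and asked whether it, or a modification of it, converges in polynomial time.

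Three lines of research followed.

- Finer analyses of the same search gave the ratio $\frac{6}{23}$ (Jansen and Rohwedder [15], Cheng and Mao [9]) and then $\frac{26}{99}\approx\frac1{3.808}$ (Cheng and Mao [10]).
- Modified searches were shown to run in quasi-polynomial time [17] and in polynomial time [2,10,11].
- Haxell and Szabó [14] replaced the search by a topological criterion and obtained $\frac{15}{53}$. With the same criterion, Boehmer and Huang [7] recently obtained $\frac5{17}$.

The limit against which these ratios are usually compared is $\frac12$, which comes from the hardness result and from integrality gap examples [8]. We ask where the methods themselves stop.

The search is described in Section 2. In brief, a *matching* is a partial allocation in which every served player has value at least a target $\lambda$. To serve one more player, the search repeatedly chooses an *addable edge*, which is a proposed bundle for some player. The current bundles that meet it are its *blockers*. A *run* is any legal sequence of choices, and it is *stuck* if nothing is addable. Our first result settles the worst-case analysis of the search.

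**Theorem 1.**

*(a) For every $\epsilon>0$ there are an instance and a target $\lambda\le(\frac5{19}+\epsilon)\mathrm{OPT}$ for which some run, started from the empty matching, gets stuck. Every edge chosen in this run has the fewest blockers among the addable edges.*

*(b) If $\lambda\le\frac5{19}\mathrm{optLP}$, then no run gets stuck.*

Part (b) improves the analysis in [10], and part (a) shows that no further improvement is possible. In particular, the ratios in [14,7] are out of reach of any analysis that covers all runs.

One may hope to do better by choosing edges more carefully, or by moving several players at once. The next result bounds what this can achieve.

**Theorem 2.**

*(a) For every $\epsilon>0$ there are $\gamma>0$ and arbitrarily large instances with the following property. For some $\lambda\le(\frac{10}{27}+\epsilon)\mathrm{OPT}$, there is a matching $M$ covering all players but one, such that every other matching covering the players of $M$ changes the bundles of at least $\gamma n$ players. Every run from $M$ gets stuck.*

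*(b) If $\lambda\le\frac{10}{27}\mathrm{OPT}$, then for every matching and every unmatched player, some run in the hypergraph of all bundles matches that player within $n$ steps.*

The run in (b) is guided by an optimal allocation, so (b) is not an algorithm. Its role is to show that the constant in (a) is exact. The instances in (a) also violate the topological criterion of [14,7] (Corollary 1). Thus that criterion, applied to the allocation graph used in those papers, cannot establish any ratio above $\frac{10}{27}$.

Our last result answers the convergence question of [3] in the negative for the unmodified search.

**Theorem 3.** *Fix an integer $R\ge4$, and let the target be $\lambda=\mathrm{OPT}/R$.*

*(a) For every $n$ there is an instance with $n$ players on which some run from the empty matching takes $2^n-1$ steps.*

*(b) There are arbitrarily large instances with $O(n)$ items of bounded integer values, and a matching in each, from which every run that always chooses an edge with the fewest blockers takes $2^{\Omega(n)}$ steps. The implicit constants depend on $R$.*

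These are limits on methods, and they do not change the known bounds on the integrality gap. We are not aware of earlier examples of this kind for the search of [3]. The two positive statements price items by a nonlinear function of their values, an idea used in [15,9,10] and familiar from bin packing. The main new ingredient of the examples is a drift argument. We begin with items that can be packed into bundles and used to cover bins at exactly the same rate. We then shift their values in many tiny increments, until the covering side gains a surplus.

### 1.1 The Configuration LP

For a number $t$, the LP has a variable $x_{iS}\ge0$ for every player $i$ and every set $S$ of items liked by $i$ with total value $v(S)\ge t$. Its constraints are

$$\sum_S x_{iS}=1\quad\text{for each player } i,\qquad \sum_{i}\sum_{S\ni j}x_{iS}\le1\quad\text{for each item } j.$$

The largest feasible $t$ is optLP, and $\mathrm{optLP}\ge\mathrm{OPT}$.

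Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively. Section 5 can be read directly after Section 2.

## 2 Alternating Trees in Hypergraphs

Fix $\lambda>0$. A *bundle* is an inclusion-minimal set of items of value at least $\lambda$. An item is *fat* if it is a bundle by itself, and *thin* otherwise. So a bundle is either one fat item or consists of thin items only.

The hypergraph $\mathcal H$ has an edge $(i,D)$ for every player $i$ and every bundle $D$ of items that $i$ likes. A *matching* is a set of edges with distinct players and disjoint bundles.

The search extends a matching $M$ to one unmatched player, the *root*. It maintains a sequence of edges $a_1,\dots,a_k$, initially empty.

- The *blockers* of an edge are the edges of $M$ whose bundles meet its bundle.
- The *tree* consists of the root, the edges $a_j$ and their blockers. We call the players and items that occur in it *tree players* and *tree items*.
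- An edge is *addable* if its player is a tree player and its bundle contains no tree item.

A *step* appends an addable edge to the sequence. Then, as long as the last edge has no blocker, the following is done. The last edge enters $M$. If its player is the root, the extension is complete. Otherwise it replaces that player's edge in $M$. The replaced edge blocked exactly one $a_j$, and all edges after $a_j$ are deleted from the sequence.

Between steps, each $a_j$ has at least one blocker, and different $a_j$ have different blockers. An extension ends, or gets stuck, within $2^{|M|}$ steps [3]. Every matching can be reached from the empty one by choosing edges without blockers.

In [3], the search runs on a subhypergraph $\mathcal H(x)$. Here $x$ is a feasible LP solution for some $t$, in which each set has been reduced to one fat item or to a minimal thin set of value at least $t$. The edges of $\mathcal H(x)$ are the pairs $(i,D)$ with $D\subseteq S$ and $x_{iS}>0$ for some $S$. Our proof of Theorem 1(b) applies to every $\mathcal H(x)$ with $t\ge\frac{19}5\lambda$.

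Our examples also live in such subhypergraphs. Call $(i,D)$ *$t$-supported* if some allocation of value at least $t$ gives $i$ a minimal set of value at least $t$ that contains $D$. Averaging these allocations gives a solution $x$ for which $\mathcal H(x)$ contains all $t$-supported edges. After each construction we check that the edges it uses are $t$-supported.

## 3 A Tight Ratio of $\frac5{19}$ for the Worst Choices

### 3.1 A Run That Gets Stuck

Let $L$ be a positive even integer, and put $K=60L$ and $\lambda=K+1$. All values will be integers. So a set is a bundle exactly when its value exceeds $K$ and drops to at most $K$ when a smallest item is removed.

An edge of the tree with a single blocker brings in one player, together with the union of two intersecting bundles. We first find such unions whose items can serve more players than they bring in.

**Lemma 1.** *There is a finite set of thin items that can be partitioned in two ways: into $N$* packets*, each the union of two bundles that share exactly one item, and into at least $N+20$* bins*, each of value at least $168L-1$.*

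*Proof.* Let $J=3L$, which is even. We use the following packets, where $0\le j\le J$ and $r\times x$ means $r$ items of value $x$.

| Type | Items | Number of packets |
|---|---|---|
| $j$ even | $3\times(30L-j),\ 2\times(30L+j)$ | $n_j$ |
| $j$ odd | $3\times(18L-j),\ 2\times(18L+j),\ 2\times24L$ | $n_j$ |
| final | $9\times15L$ | $n_*$ |
| big | $3\times K$ | chosen below |

In each packet, set aside one smallest item. The remaining items split into two parts of value exactly $K$. Adding the item set aside to each part gives the two bundles.

For $j\ge1$, call the items written with $-j$ *low* and those written with $+j$ *high*. Call all five items of a packet of type 0 high. Choose positive multiples of 300 satisfying

$$5n_0=3n_1,\qquad 2n_j=3n_{j+1}\quad(1\le j<J),\qquad 2n_J=9n_*.$$

These equations let us pair up all items outside the big packets:

- for $j<J$, the high items of type $j$ are paired with the low items of type $j+1$;
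- the high items of type $J$ are paired with the items of the final packets;
- the two items of value $24L$ in a packet are paired with each other.

Every pair has value at least $48L-1$.

Let $P$ be the number of pairs. To compute it, give weight $\frac15$ to the items in packets of even type and weight $\frac16$ to the items of value $24L$. Give weight $\frac2{15}$ to all other paired items. Each pair has weight $\frac13$. A packet of type $j$ has weight 1, and a final packet has weight $\frac65$. Hence

$$P/3=\sum_j n_j+\tfrac65n_*.$$

Take $2P/3$ big packets, and form $P$ bins by adding two items of value $K$ to each pair. The number of packets is

$$N=\sum_jn_j+n_*+2P/3=P-n_*/5\le P-20.\qquad\square$$

*Proof of Theorem 1(a).* Write the $i$th packet as the union of its bundles $A_i$ and $B_i$, and let $B=\bigcup_iB_i$. For each $i\le N$, add two fat items $d_i,f_i$ of value $4K$ and a thin item $z_i$ of value $K$. There are $3N+1$ players.

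| Player | Likes | Bundle in $M$ |
|---|---|---|
| $u$ | all $d_i$, and $B$ | none |
| $r_i$ | $d_i$, and $A_i\cup B$ | $\{d_i\}$ |
| $p_i$ | $f_i$, and $B$ | $B_i$ |
| $q_i$ | $f_i$, $z_i$, and all packet items | $\{f_i\}$ |

To bound OPT, give $d_i$ to $r_i$ and $f_i$ to $p_i$. Give $u$ four items of value $K$ from $B$. Give $q_i$ the item $z_i$ and an untouched bin. Thus $\mathrm{OPT}\ge t:=228L-1$, and $\lambda/t$ tends to $\frac5{19}$ as $L$ grows.

The run first builds $M$, using edges without blockers. With root $u$, it then appends all edges $(u,\{d_i\})$, next all edges $(r_i,A_i)$, and finally all edges $(p_i,\{f_i\})$. Each is addable when chosen and has exactly one blocker.

No addable edge is unblocked at any time during this extension. The players $u,r_i,p_i$ have no unblocked edges at all, because $B$ and all fat items are matched and $v(A_i\setminus B)=K$. A player $q_i$ joins the tree only after all packet items have become tree items. So every choice has the fewest blockers.

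At the end, only the items $z_i$ lie outside the tree. Each player likes at most one of them, and one is not enough for a bundle. The run is stuck. $\square$

The edges of this run are $t$-supported. The smallest value in the instance is $15L$. Adding items of this value from $B$ extends $A_i$ or $B_i$ to a minimal set of value at least $t$, with at most 16 items. In the allocation above, give this set to $r_i$ and give $d_i$ to $u$, or give it to $p_i$ and give $f_i$ to $q_i$. This set and the four items of $u$ can be chosen disjoint, and together they spoil at most 20 bins.

### 3.2 The Matching Guarantee

Now scale values so that $\lambda=60$. Let $\varphi$ be the nondecreasing function on $[0,60]$ that is linear between the points below, and put $E(x)=\varphi(x)-9x$.

| $x$ | 0 | 5 | 15 | 16 | 18 | 20 | 28 | 30 | 32 | 47 | 60 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\varphi(x)$ | 0 | 50 | 140 | 150 | 168 | 180 | 240 | 252 | 270 | 420 | 420 |
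| $E(x)$ | 0 | 5 | 5 | 6 | 6 | 0 | −12 | −18 | −18 | −3 | −120 |

A thin item of value $x$ has *price* $\varphi(x)$, and a fat item has price 1260. We write $\varphi(S)$ for the total price of a set $S$.

**Lemma 2.** *If $0<x_1\le\dots\le x_k$ and $\sum_i x_i\le60$, then $\varphi(x_1)+2\sum_i\varphi(x_i)\le1260$.*

*Proof.* By increasing $x_k$ we may assume that the sum is 60. The claim is then equivalent to

$$\Psi:=9x_1+E(x_1)+2\sum_iE(x_i)\le180.$$

The table gives the following bounds:

- $E(x)\le\min\{x,6\}$ and $E(x)\le5+(x-15)^+$ for all $x$;
- $9x+3E(x)\le180$ for $x\le20$;
- $E(x)\le0$ for $x\ge20$.

*Case $k=1$.* We have $3\varphi(60)=1260$.

*Case $k=2$.* For $x_1\le20$, the last two bounds suffice. The function $3\varphi(x)+2\varphi(60-x)$ is linear on $[20,28]$ and on $[28,30]$. Its values at $20,28,30$ are $1240,1260,1260$.

*Case $k=3$.* Here $x_1\le20\le x_3$, so we are done if $E(x_2)+E(x_3)\le0$. This holds if $x_2\ge20$. If $x_2<20$ and $x_3\le28$, then $x_3\ge60-2x_2$ gives

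$$E(x_3)=30-\tfrac32x_3\le3x_2-60\le-E(x_2).$$

If $x_3>28$, then $x_1<16$, and $\Psi\le144+5\cdot6<180$.

*Case $k=4$.* Write $x_1=15-s$. Since $x_4\ge15$, we have $\sum_i(x_i-15)^+=\sum_i(15-x_i)^+\le3s$. Hence $\Psi\le9(15-s)+45+6s\le180$.

*Case $5\le k\le10$.* We have $\Psi\le540/k+6(2k+1)$. This is convex in $k$, and it equals 174 at $k=5$ and 180 at $k=10$.

*Case $k>10$.* Using $E(x)\le x$, we get $\Psi\le10x_1+120<180$. $\square$

**Lemma 3.** *Every set of thin items of value at least 168 has price at least 1260.*

*Proof.* Call an item *large* if its value is at least 47. A large item has price 420, so three large items suffice. On $[0,47]$ we have $\varphi(x)\ge8x$. So the price is at least $8\cdot168=1344$ if there is no large item, and at least $420+8\cdot108=1284$ if there is one.

Suppose there are exactly two. The remaining items have value at least 48, and we must show that their price is at least 420. If none of them has value above 24, this follows from $\varphi(x)\ge\frac{35}4x$ on $[0,24]$. If two have value above 24, it follows from $\varphi(24)=210$.

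So let exactly one have a value $y\in(24,47)$, and let $Z$ be the set of the others. Put $w=48-y\in(1,24)$, so that $v(Z)\ge w$. The function $\varphi(w)+\varphi(48-w)$ is linear between the points $1,5,15,16,18,20,24$. It equals 430 at the first two and 420 at the others. It therefore suffices to prove $\varphi(Z)\ge\varphi(w)$. By monotonicity we may assume that all values in $Z$ are below $w$.

If $w\ge18$, note that $\varphi(x)/x\ge\varphi(18)/18$ on $(0,18]$ and that $\varphi(x)/x$ decreases on $[18,24]$. So $\varphi(x)/x\ge\varphi(w)/w$ for all $x\le w$, and the claim follows.

If $w<18$, it suffices to show that the sum of $E$ over $Z$ is at least $E(w)$. All terms are nonnegative. If two items have value at least 5, the sum is at least $10>E(w)$. Otherwise, let $z$ be the largest value in $Z$. All other items satisfy $E(x)=x$, so the sum is at least $E(z)+w-z$. This is at least $E(w)$, because the slope of $E$ never exceeds 1. $\square$

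*Proof of Theorem 1(b).* Consider a tree with $\ell$ players, and hence $\ell-1$ blockers. Let $W$ be its set of items.

Let $D$ be a thin bundle with a smallest item of value $x$. Lemma 2, applied to the other items of $D$, gives

$$\varphi(D)\le630+\tfrac12\varphi(x).$$

In particular, every bundle has price at most 1260. Moreover, the union of two intersecting bundles has price at most 1260. This is clear for fat bundles. For thin bundles, add the two inequalities and subtract the price of a common item, which is at least the price of the smallest item of either bundle.

Group each $a_j$ with one of its blockers, and count the other blockers separately. This gives $\varphi(W)\le1260(\ell-1)$.

Let $x$ be a feasible LP solution for some $t\ge\frac{19}5\lambda=228$, and suppose that nothing is addable. Consider a tree player $i$ and a set $S$ with $x_{iS}>0$. If $S$ contains a fat item, that item lies in $W$. Otherwise $v(S\setminus W)<60$, so $v(S\cap W)>168$ and Lemma 3 applies. In both cases $\varphi(S\cap W)\ge1260$. Summing over the tree players,

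$$1260\,\ell\le\sum_{i,S}x_{iS}\,\varphi(S\cap W)\le\varphi(W)\le1260(\ell-1),$$

a contradiction. $\square$

## 4 A Tight Ratio of $\frac{10}{27}$ for the Best Choices

### 4.1 An Isolated Matching

Again let $K=60L$ and $\lambda=K+1$. To defeat every choice of edges, we make the matching itself block all alternatives. So a packet is now a single bundle.

**Lemma 4.** *There is a finite set of thin items that can be partitioned into $N$ bundles, called packets, and also into at least $N+20$ bins, each of value at least $102L-1$.*

*Proof.* Let $J=2L$. For $0\le j\le J$ we use the following packets.

| Type | Items | Number of packets |
|---|---|---|
| $j$ even | $2\times(30L-j),\ 1\times(30L+j)$ | $n_j$ |
| $j$ odd | $5\times(12L-j),\ 1\times(12L+j)$ | $n_j$ |
| final | $7\times10L$ | $n_*$ |
| big | $2\times K$ | chosen below |

Their values are $90L-j$, $72L-4j$, $70L$ and $120L$, all above $K$. Without a smallest item, the values are $K$, $K-3j$, $K$ and $K$. So all packets are bundles.

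Define low and high items as in Lemma 1, with all three items of type 0 high. Choose positive multiples of 300 such that $3n_0=5n_1$ and $n_J=7n_*$, and such that for $1\le j<J$,

$$n_j=2n_{j+1}\quad(j\text{ odd}),\qquad n_j=5n_{j+1}\quad(j\text{ even}).$$

Pair the high items of type $j<J$ with the low items of type $j+1$. Pair the high items of type $J$ with the items of the final packets. Each of the resulting $P$ pairs has value at least $42L-1$.

Give weight $\frac13$ to the items in packets of even type, and weight $\frac16$ to the other paired items. A pair has weight $\frac12$, a packet of type $j$ has weight 1, and a final packet has weight $\frac76$. So $P/2=\sum_jn_j+\frac76n_*$.

Take $P/2$ big packets, and add one item of value $K$ to each pair. This gives $P$ bins and $N=P-n_*/6\le P-20$ packets. $\square$

*Proof of Theorem 2(a).* Arrange $h\ge2$ copies of the items of Lemma 4 in a cycle. For each packet in each copy, create two players $p,q$, a fat item $f$ of value $3K$, and a thin item $z$ of value $K$.

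- Both players like $f$ and all packet items of the *next* copy.
- In addition, $p$ likes the items of its own packet, and $q$ likes $z$.

One further player $u$ likes a private item of value $K$ and all packet items of the first copy. Thus $n=2Nh+1$.

Give each $p$ its fat item. Give each $q$ its item $z$ and a bin from the next copy. Give $u$ its private item and a spare bin. This shows that $\mathrm{OPT}\ge t:=162L-1$, and $\lambda/t$ tends to $\frac{10}{27}$ as $L$ grows.

The matching $M$ gives each $p$ its packet and each $q$ its fat item. Let $M'\ne M$ be a matching that covers all these players.

Suppose that one of the players $p,q$ of some packet changes its bundle. Then one of the two holds a packet item of the next copy in $M'$. Indeed, without such items $q$ can only take $f$, and then $p$ can only take its own packet. The player who held that item in $M$ must therefore change as well. The change propagates around the cycle and affects at least $h$ players.

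If $M'$ covers $u$, then $u$ takes a packet item, and the same conclusion follows. So we may take $\gamma=1/(3N)$.

The first edge to enter the matching in any run would change only one player. Since this is impossible, every run from $M$ gets stuck. $\square$

The edges of $M$ are $t$-supported. A player $p$ can extend its packet by items of the smallest value $10L$ from the next copy, while its partner takes $f$. This spoils at most 17 bins.

We now turn to the topological method. The *allocation graph* $G$ of [14,7] has the edges of $\mathcal H$ as its vertices. Two vertices are adjacent if their players differ and their bundles meet. For a set $Q$ of players, let $\mathcal I_Q$ be the simplicial complex of independent sets of $G$ that use only players of $Q$.

The criterion verified in [14,7] asks that $\mathcal I_Q$ be $(|Q|-2)$-connected, homotopically or homologically, for every nonempty $Q$. Either version implies that the reduced homology group $\tilde H_{|Q|-2}(\mathcal I_Q)$ vanishes.

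**Corollary 1.** *For every $\epsilon>0$ there are an instance and a target $\lambda\le(\frac{10}{27}+\epsilon)\mathrm{OPT}$ for which this criterion fails. Specifically, over the integers or any field, $\tilde H_{|Q|-2}(\mathcal I_Q)\ne0$ for some nonempty $Q$.*

*Proof.* Take the instance above, and suppose that all these groups vanish. We follow the usual proof of the topological Hall theorem [1,16], but start it from $M$.

Order the players. For each $Q=\{i_0<\dots<i_k\}$ we construct a $k$-chain $c_Q$ in $\mathcal I_Q$ such that

$$\partial c_Q=\sum_{s=0}^k(-1)^s\,c_{Q\setminus\{i_s\}}.\tag{1}$$

Let $c_\emptyset$ be the empty simplex. If $u\notin Q$, let $c_Q$ be the oriented simplex formed by the edges of $M$ on $Q$. If $u\in Q$, use induction on $|Q|$. The right side of (1) is a cycle, since the terms of its boundary cancel in pairs. By assumption it is the boundary of some chain $c_Q$.

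Now let $Q$ contain all players. The simplex $M$ has coefficient $\pm1$ on the right side of (1), because every term other than $c_{Q\setminus\{u\}}$ omits a player of $M$. Hence $M$ lies in a larger independent set. The additional vertex is an edge outside $M$ whose bundle avoids the bundles of all other players. Giving it to its player changes only one player, which is impossible in this instance. $\square$

### 4.2 The Matching Guarantee

Scale values so that $\lambda=10$. Let $\psi$ be linear between the points

$$(0,0),\quad(2,3),\quad(5,6),\quad(7,9),\quad(10,9).$$

In this subsection a thin item of value $x$ has price $\psi(x)$, and a fat item has price 18.

**Lemma 5.** *Every bundle has price at most 18. Every set of thin items of value at least 17 has price at least 18.*

*Proof.* For the first claim, remove a smallest item from a thin bundle. As in Lemma 2, it suffices to bound $\psi(x_1)+\sum_i\psi(x_i)$ when $x_1\le\dots\le x_k$ have sum 10. We use $\psi(x)\le\frac32x$ for all $x$, $\psi(x)\le x+1$ for $x\le5$, and $\psi(x)\le\frac32(x-1)$ for $x\ge5$.

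- If $k=1$, the expression equals 18.
- If $k=2$, it is at most $2(x_1+1)+\frac32(9-x_1)\le18$.
- If $k\in\{3,4\}$ and $x_k\le5$, it is at most $11+k+10/k\le17.5$.
- If $k\in\{3,4\}$ and $x_k>5$, then $x_1<2.5$, and it is at most $3.5+13.5$.
- If $k\ge5$, it is at most $3+15$.

For the second claim, call an item large if its value is at least 7. Two large items suffice. If there is none, use $\psi(x)\ge\frac65x$ on $[0,7]$. If there is exactly one, the other items have value at least 7, and we need their price to be at least 9.

The function $\psi$ is concave on $[0,3.5]$, and $\psi(3.5)=4.5$. This settles the cases in which none of these items, or at least two of them, have value above 3.5. If exactly one has a value $y>3.5$, concavity and monotonicity show that the rest have price at least $\psi(7-y)=9-\psi(y)$. $\square$

*Proof of Theorem 2(b).* Fix an allocation $(X_i)$ in which each player receives liked items of value at least 27.

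Let $U$ consist of the root and some matched players, and let $W$ be the union of their bundles in $M$. We claim that $X_i\setminus W$ contains a bundle for some $i\in U$. Otherwise, Lemma 5 shows that each of the disjoint sets $X_i\cap W$ with $i\in U$ has price at least 18. But $W$ has price at most $18(|U|-1)$, which is a contradiction.

Start with all matched players and the root, and repeatedly remove a player given by the claim, until the root is removed. Order the players by time of removal, and put the remaining ones last. Each removed player $i$ obtains an edge $e_i$ with a bundle inside $X_i$. This bundle avoids the original bundles of $i$ and of all later players.

The run always chooses $e_i$ for the earliest tree player $i$. The edges $e_i$ are pairwise disjoint, so all blockers of $e_i$ are original edges of players earlier than $i$. In particular, the earliest tree player has no edge in the sequence yet. Its edge $e_i$ avoids the sequence and all blockers, so it is addable.

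Moreover, when the sequence is nonempty, the earliest tree player owns a blocker of its last edge. So an edge leaves the sequence only by entering the matching, and its player then never returns to the tree. Each player is therefore chosen at most once. $\square$

## 5 Exponentially Long Runs

With unrestricted choices, a simple instance meets the step bound of [3].

*Proof of Theorem 3(a).* Let $\lambda=n$, and let all players like the same $Rn^2$ items of value 1. Then $\mathrm{OPT}=R\lambda$, and every edge is $R\lambda$-supported.

At each step, choose the owner of a blocker of the last edge, or the root if the sequence is empty. Let its bundle contain one item from every matched bundle outside the tree. Complete it with unmatched items outside the tree, of which there are enough.

Let $F(k)$ be the number of steps from appending an edge with $k$ blockers until it enters the matching, counting both ends. Just after it is appended, all matched edges are in the tree. After $j$ of its blockers have been replaced, exactly $j$ matched edges are outside the tree, so the next replacement takes $F(j)$ steps. Thus

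$$F(k)=1+\sum_{j<k}F(j)=2^k.$$

The whole run takes $\sum_{k<n}2^k=2^n-1$ steps. $\square$

That run ignores unblocked edges. For part (b) we build a recursion in which a search that prefers few blockers has no real choice.

**Counters.** For an integer $d$, take *counters* $X_1,\dots,X_d$, and $Y_i,Z_i$ for $i<d$. A counter consists of five players, its *states*, indexed by $\mathbb Z_5$. It has four fat items, liked by exactly these five players.

For $i<d$, let $x,y,z,x'$ denote states of $X_i,Y_i,Z_i,X_{i+1}$. Two of these states *conflict* if they violate the corresponding condition modulo 5:

$$y-x\in\{0,1\},\qquad z-x\in\{0,1\},\qquad y-z\in\{0,1\},$$

$$x'-2x\in\{-1,0,1,2\},\qquad x'-2y\in\{-1,0,1\},\qquad x'-2z\in\{0,1,2\}.$$

There is also a root player, which conflicts with every state of $X_1$ except state 1. There are no other conflicts.

**Items.** Set $\lambda=120$, and give fat items the value $R\lambda$. For each conflicting pair, create an item of value 4 liked by just those two players. Add private items of value 4 so that each state, and the root, likes exactly 30 items of value 4. These form its *main bundle*, and we call the corresponding edge its *main edge*. Two main bundles meet exactly when their players conflict.

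Each state, and the root, also likes its own supply of $(R+1)\lambda$ items of value 1. Each such item is liked by one further player, its *guard*. Each guard also likes $R\lambda$ private items of value 1. Finally, add one player who likes only a private item of value $R\lambda$. Then $\mathrm{OPT}=\mathrm{optLP}=R\lambda$, and both $n$ and $m$ are $\Theta(d)$.

**The matching.** In each counter, state 0 holds its main bundle and the other four states hold the fat items. Each guard holds the item it guards and 119 private items. The last player holds its item, and the root is unmatched. These edges, all main edges and all fat edges are $R\lambda$-supported, since the players can be topped up with items of value 1.

We say that a counter is *in state* $c$ if that state holds its main bundle. Level $i<d$ is *at rest* if $X_i,Y_i,Z_i$ are in a common state $c$ and $X_{i+1}$ is in state $2c$. Initially all levels are at rest.

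*Proof of Theorem 3(b).* Consider a thin bundle of a state or of the root, other than the main bundle. It has at most 29 items of value 4, and hence at least four guarded items. As long as the guards keep their bundles, it has at least four blockers. We will see that a fat or main edge with at most three blockers is always addable. So the guards never enter the tree.

Call a state *available* if its counter has a player in the tree and its main bundle avoids the tree items. If some but not all players of a counter are in the tree, then a fat edge of that counter is addable. It has exactly one blocker, and adding it does not affect availability.

Consequently, suppose the root's main edge is in the tree and exactly one state is available, with at most three blockers. Then the run may add some fat edges, but the next other edge it adds is the main edge of that state. When this edge enters the matching, the fat items of the counter shift along the tree. The counter's old main bundle is released, and all its players leave the tree.

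The run begins with the root's main edge, which is blocked by state 0 of $X_1$. State 1 of $X_1$ is then the only available state.

*Claim.* Suppose that the following hold.

- All levels $j\ge i$ are at rest, and $X_i$ is in state $c$, whose main edge is a blocker in the tree.
- The counters $Y_j,Z_j,X_{j+1}$ with $j\ge i$ have no player in the tree.
- State $c+1$ of $X_i$ is the only available state, and it does not conflict with the current state of any counter of index below $i$.

Then the run takes at least $2^{d-i}$ steps until $X_i$ moves to state $c+1$. Until that moment, the edges already in the tree remain there. Afterwards, all levels $j\ge i$ are again at rest.

We use downward induction on $i$. For $i=d$, the available edge has no blocker, and the claim is immediate.

Let $i<d$. The run adds the main edge of state $c+1$ of $X_i$. It has three blockers: the states $y=c$, $z=c$ and $x'=2c$. Both $x=c$ and $x=c+1$ are now in the tree, so the only state of $Y_i$ or $Z_i$ that can be available is $c+1$. The run passes through four stages.

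1. The states $y=c+1$ and $z=c+1$ both conflict with $x'=2c$, which is in the tree. The tree states $y=c$ and $z=c$ allow only $x'\in\{2c,2c+1\}$. The state $x'=2c+1$ also has no conflict with $x=c$ or $x=c+1$, so it is the only available state. By induction, $X_{i+1}$ moves to $2c+1$ after at least $2^{d-i-1}$ steps, and leaves the tree.

2. The state $z=c+1$ conflicts with $y=c$, so $y=c+1$ is the only available state. It has no blocker. Thus $Y_i$ moves to $c+1$ and leaves the tree.

3. Now $z=c+1$ is the only available state. Its main edge is added, with the single blocker $x'=2c+1$.

4. The tree contains both $z=c$ and $z=c+1$, which together allow only $x'=2c+2$. This state has no conflict with $x=c$, $x=c+1$ or $y=c+1$, and it is the only available state. By induction, $X_{i+1}$ moves to $2c+2$ after at least $2^{d-i-1}$ further steps. This unblocks $z=c+1$, and then $x=c+1$.

Level $i$ is now at rest, which proves the claim. For $i=1$, it shows that the run takes at least $2^{d-1}=2^{\Omega(n)}$ steps. $\square$

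## 6 Open Directions

Our results leave the following questions.

1. *Efficient choices.* For ratios between $\frac5{19}$ and $\frac{10}{27}$, a short successful run always exists, but other runs may fail. How much of this interval can a polynomial time rule for choosing edges cover?

2. *Fractional optimum.* Does every matching admit a successful run whenever $\lambda\le\frac{10}{27}\mathrm{optLP}$? A positive answer would improve the ratio $\frac5{17}$ of [7]. Our proof of Theorem 2(b) needs the sets $X_i$ to be disjoint.

3. *Pruned hypergraphs.* Theorem 2(a) and Corollary 1 rely on a matching made of wasteful bundles. They do not exclude arguments that first discard some bundles or choose the starting matching carefully. Can such an argument pass $\frac{10}{27}$?

4. *Breadth-first search.* Theorem 3(b) does not apply to the rule of Poláček and Svensson [17], which keeps the tree shallow. Is their quasi-polynomial bound tight when ties are resolved in favor of fewer blockers?
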